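# Black-Box Importance Sampling with Heavy-Tailed Density Ratios: Exact Rates and the Choice of Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box importance sampling corrects a sample drawn from the wrong distribution by choosing the probability weights that minimize a kernel discrepancy to the target. Existing guarantees that improve on the Monte Carlo rate require a bounded density ratio, and none of them is faster than $1/n$. We determine the exact worst-case rate, without logarithmic factors, when the ratio has one finite moment of arbitrary order $q>0$. If the kernel has embedding exponent $\alpha$, the method beats the Monte Carlo rate precisely when $q>\alpha$, which allows importance weights of infinite variance, and the rate changes form at $q=1/\alpha$. A change of density then gives a bound for Stein importance sampling on $\mathbb R^d$ that holds for every proposal. For proposals proportional to $\pi^\tau$, where $\pi$ is the target density, we prove that the convergence exponent is exactly $\min\{s/d,1/\tau\}$ for a Matérn base kernel of Sobolev order $s+1$, and exactly $1/\tau$ for the inverse multiquadric kernel. Sampling from the target itself therefore saturates at exponent one, and tempering removes this barrier.

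## 1 Introduction

Many tasks in machine learning require expectations under a target distribution when the available sample comes from another one. Importance sampling corrects the mismatch by weighting each point with the density ratio. This requires the ratio to be known, and its accuracy deteriorates when the ratio has heavy tails. *Black-box importance sampling*, introduced by Liu and Lee [14], instead optimizes the weights over the probability simplex and never evaluates the proposal density.

To state the problem, let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. Write $K_x=K(\cdot,x)$, and let $\mathcal B$ be the unit ball of $\mathcal H$. The target is a probability measure $Q$, and $Qg=\int g\,dQ$. The nodes $X_1,\dots,X_n$ are drawn independently from a proposal $P$ with $Q\ll P$, and $w=dQ/dP$. The error of a weight vector $\omega\in\mathbb R^n$ is
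$$
e(\omega)=\sup_{g\in\mathcal B}\Big|Qg-\sum_i\omega_ig(X_i)\Big|=\Big\|\int K_x\,dQ(x)-\sum_i\omega_iK_{X_i}\Big\|_{\mathcal H}.
$$
Black-box importance sampling solves the convex program
$$
\mathrm{MMD}_n=\min_{\omega\in\Delta_n}e(\omega),\qquad \Delta_n=\Big\{\omega\ge0:\sum_i\omega_i=1\Big\}.
$$
Adding a constant to $K$ does not change this quantity, so we take $1\in\mathcal H$.

The best known instance is *Stein importance sampling*. The target has a density $\pi=e^{-U}$ on $\mathbb R^d$, and only $\nabla U$ is available. Given a base kernel $k_0$ with RKHS $\mathcal H_0$, the Stein operator and the kernel Stein discrepancy are
$$
\mathcal Av=\nabla\cdot v-\nabla U\cdot v=\pi^{-1}\nabla\cdot(\pi v),\qquad
\mathrm{KSD}(\nu)=\sup_{\|v\|_{\mathcal H_0^d}\le1}|\nu(\mathcal Av)|.
$$
The functions $\mathcal Av$ form an RKHS whose kernel $k_\pi$ is computable and typically unbounded [7]. The method attains
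$$
\mathrm{KSD}_n=\min_{\omega\in\Delta_n}\mathrm{KSD}\Big(\sum_i\omega_i\delta_{X_i}\Big).
$$

Two basic questions about these methods have remained open. The first is their convergence rate. For unbounded ratios, the available guarantee is $O(n^{-1/2})$, under conditions of finite-variance type or stronger [10, 13, 14]. Faster rates are known only for bounded ratios, and none exceeds $1/n$ [8, 13, 14]. The second is which proposal to use. Wang et al. [24] recommend $\Pi\propto k_\pi(x,x)^{1/2}\pi(x)$, a heuristic derived from self-normalized importance sampling; see also [15].

This paper answers both questions at the level of rates.

1. We determine the worst-case order of $\mathbb E\,\mathrm{MMD}_n$ under a single moment condition on $w$, jointly in $n$ and in the size of that moment (Theorem 1). The lower bound allows signed weights.

2. We bound $\mathrm{KSD}_n$ for an arbitrary proposal (Theorem 2) and find its exact exponent for tempered proposals (Theorem 3). For sufficiently smooth base kernels, both $\pi$ and $\Pi$ are polynomially suboptimal (Corollary 2).

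The second contribution depends on the first. We reduce the Stein problem to a bounded kernel by a change of density, and the resulting ratio is heavy-tailed even when the nodes are exact draws from $\pi$.

Section 2 gives the assumptions and results, and Section 3 compares them with earlier work. Section 4 contains the proofs. Auxiliary lemmas are collected in the Appendix.

## 2 Main Results

We write $\|\cdot\|_t$ for the norm of $L^t(Q)$. Our first assumption measures the mismatch between proposal and target.

**Assumption 1 (Moment of the density ratio).** For some $q\in(0,\infty]$ and $W\ge1$, we have $\|w\|_q\le W$.

Equivalently, the Rényi divergence of order $1+q$ is at most $\log W$. Since $\int w^2dP=\int w\,dQ$, finite variance of the importance weights corresponds to $q=1$.

Let $S:\mathcal H\to L^2(Q)$ be the inclusion. Put $L=S^*S=\int K_x\otimes K_x\,dQ(x)$ and $L_\lambda=L+\lambda I$. The leverage function is
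$$
\ell_\lambda(x)=\langle K_x,L_\lambda^{-1}K_x\rangle_{\mathcal H}=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2}.\tag{1}
$$
By (1), $\ell_\lambda(x)$ is nonincreasing in $\lambda$ and $\lambda\ell_\lambda(x)$ is nondecreasing. The next two assumptions bound the supremum and the mean of $\ell_\lambda$.

**Assumption 2 (Embedding).** There are $\alpha\in(0,1]$ and $M\ge1$ such that, for $Q$-almost every $x$, we have $\ell_\lambda(x)\le M\lambda^{-\alpha}$ for all $\lambda>0$.

Every bounded kernel satisfies this with $\alpha=1$. It also holds whenever the interpolation space $[\mathcal H]^\alpha$ embeds in $L^\infty(Q)$ [6, 16]. By (1) and the weighted arithmetic–geometric mean inequality, another sufficient condition is
$$
|f(x)|\le M^{1/2}\|f\|_2^{1-\alpha}\|f\|_{\mathcal H}^{\alpha}\qquad(f\in\mathcal H,\ x\in\mathcal X).\tag{2}
$$

**Assumption 3 (Effective dimension).** There are $p\in(0,\alpha]$ with $p<1$ and $C_{\mathcal N}>0$ such that $\mathcal N(\lambda):=\int\ell_\lambda\,dQ\le C_{\mathcal N}\lambda^{-p}$ for $0<\lambda\le1$.

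This holds if the eigenvalues of $L$ are $O(j^{-1/p})$. For the Sobolev space $H^s$ on a $d$-dimensional cube or torus, with $s>d/2$ and uniform $Q$, both assumptions hold with $p=\alpha=d/(2s)$.

**Theorem 1.** Define
$$
\gamma_*=\begin{cases}\dfrac{q}{1+q}\cdot\dfrac{1+\alpha}{2\alpha},&0<q\le1/\alpha,\\[2.5ex]\dfrac{1+\alpha-p}{2\,\big(\alpha+(\alpha-p)/q\big)},&1/\alpha<q\le\infty.\end{cases}
$$

(a) Under Assumptions 1–3, for all $n\ge W$,
$$
\mathbb E\,\mathrm{MMD}_n\le C\,(W/n)^{\gamma_*},
$$
where $C$ depends only on $\alpha$, $M$, $C_{\mathcal N}$ and $\kappa\|1\|_{\mathcal H}$.

(b) For every admissible $(p,\alpha)$ there is a fixed pair $(K,Q)$ satisfying Assumptions 2 and 3 with the following property. For all $q\in(0,\infty]$ and $2\le W\le n$, some proposal satisfying Assumption 1 has
$$
\mathbb E\inf_{\omega\in\mathbb R^n}e(\omega)\ge c\,(W/n)^{\gamma_*},
$$
where $c>0$ depends only on $p$, $\alpha$ and $q$.

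Thus $n/W$ is the effective sample size. The algorithm attains the optimal rate without knowing $w$ or any of the exponents. Two thresholds can be read off from $\gamma_*$.

**Corollary 1.** For fixed $W\ge2$, the worst-case rate in Theorem 1 is $o(n^{-1/2})$ if and only if $q>\alpha$. If $p=\alpha=d/(2s)$, then
$$
\gamma_*=\min\Big\{\frac sd,\ \frac q{1+q}\Big(\frac sd+\frac12\Big)\Big\},
$$
so the rate $n^{-s/d}$ is guaranteed if and only if $q\ge2s/d$.

We now turn to Stein importance sampling. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 4 (Target).** The potential $U$ is smooth, each of its derivatives is bounded by a polynomial, and $x\cdot\nabla U(x)\ge c|x|^\beta-C$ for some $\beta,c,C>0$.

Examples include Gaussians, finite Gaussian mixtures, and logistic regression posteriors with Gaussian priors. Integrating along rays gives $U(x)\ge c'|x|^\beta-C'$.

**Assumption 5 (Base kernel).** The kernel $k_0$ is continuous and translation invariant. For some $s>d/2$, we have $\|f\|_{H^{s+1}(B)}\le C\|f\|_{\mathcal H_0}$ for all $f\in\mathcal H_0$ and all balls $B$ of radius one.

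This holds for the *Matérn kernel of order $s+1$*, for which $\mathcal H_0=H^{s+1}(\mathbb R^d)$ with equivalent norms. It holds for every $s$ when $k_0$ is smooth, because each derivative of $f$ is then uniformly bounded by a multiple of $\|f\|_{\mathcal H_0}$. This covers the Gaussian kernel and the *inverse multiquadric (IMQ) kernel* $(1+|x-y|^2)^{-\vartheta}$, $\vartheta>0$.

Since $k_\pi$ is unbounded, we state the results for $\mathcal R_n=\mathbb E\min\{\mathrm{KSD}_n,1\}$.

**Theorem 2.** Under Assumptions 4 and 5 there are constants $C$ and $m$, depending only on $U$, $k_0$ and $s$, with the following property. For every positive proposal density $\rho$, every $n\ge1$ and every $\gamma\in(0,s/d]$,
$$
\mathcal R_n\le C\,n^{-\gamma}\left(\int_{\mathbb R^d}\Big(\frac{\langle x\rangle^m\pi(x)}{\rho(x)^\gamma}\Big)^{r}dx\right)^{1/r},\qquad\frac1r=\frac12+\frac sd-\gamma .
$$

In particular, $\mathcal R_n=O(n^{-s/d})$ whenever $\int\langle x\rangle^{2m}\pi^2\rho^{-2s/d}\,dx<\infty$.

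For $\tau>0$, call $\rho$ *$\tau$-tempered* if there are $c,C>0$ and $l\ge0$ with
$$
c\langle x\rangle^{-l}\pi(x)^\tau\le\rho(x)\le C\langle x\rangle^{l}\pi(x)^\tau .
$$
For these proposals, Theorem 2 gives the correct exponent.

**Theorem 3.** Let Assumption 4 hold and let $\rho$ be $\tau$-tempered. For all sufficiently large $n$:

(a) If $k_0$ is the Matérn kernel of order $s+1$ with $s>d/2$, and $\tau<d/s$, then
$$
c\,n^{-s/d}\le\mathcal R_n\le C\,n^{-s/d}.
$$

(b) For the same kernel and $\tau\ge d/s$,
$$
n^{-1/\tau}(\log n)^{-C}\le\mathcal R_n\le n^{-1/\tau}(\log n)^{C}.
$$

(c) If $k_0$ is smooth, then $\mathcal R_n\le n^{-1/\tau}(\log n)^C$ for every $\tau>0$. If $k_0$ is an IMQ kernel, $\beta=2$ and $\nabla U$ is Lipschitz, then $\mathcal R_n=n^{-1/\tau+o(1)}$.

The lower bounds also hold for $\mathrm{KSD}_n$ itself, with probability tending to one.

The proof of the lower bound in (a) applies to any $n$ nodes in a ball of polylogarithmic radius. Tempered random nodes therefore match the rate of the best such design.

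For translation-invariant base kernels, $k_\pi(x,x)=c_1+c_2|\nabla U(x)|^2$ with $c_1,c_2>0$. Hence $\pi$ and $\Pi$ are both $1$-tempered, which gives the following consequence.

**Corollary 2.** Consider either a Matérn base kernel with $s>d$, or an IMQ base kernel under the conditions of Theorem 3(c). The proposals $\pi$ and $\Pi$ both give $\mathcal R_n=n^{-1+o(1)}$. Every $\tau$-tempered proposal with $\tau<1$ is faster by a polynomial factor.

**Remark 1.** Adding nodes can only decrease $\mathrm{MMD}_n$ and $\mathrm{KSD}_n$. As in [8], one may split the sample into $k=\lceil\log_2(1/\delta)\rceil$ blocks and apply Markov's inequality to each. Our upper bounds then hold with probability $1-\delta$, with $n$ replaced by $\lfloor n/k\rfloor$ and the constant doubled.

## 3 Related Work and Discussion

Kernel quadrature with *signed* weights is well developed. Bach [1] and Chatalic et al. [4] obtain spectral rates from leverage bounds, and Krieg and Sonnleitner [12] show that uniform random nodes are rate-optimal for Sobolev integration on bounded convex domains. Briol et al. [3] raised the question of choosing the sampling distribution and proposed tempering. Bandoni, Robert and Stoehr [2] derive rate-optimal tempered densities for Sobolev kernel quadrature, including on unbounded domains. The idea that tempering helps is theirs. Our contribution on this point is the exact exponent, at every temperature, for simplex weights and Stein kernels.

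Positive rules built from random nodes are constructed in [9, 20]. For reweighting a given sample, consistency of Stein importance sampling is proved in [10, 21]. The closest rate results are the following.

- Liu and Lee [14] prove an $O(n^{-1/2})$ bound under second-moment conditions. They obtain an exponent in $(1/2,1]$ when the ratio is bounded and the eigenfunctions are uniformly bounded. We need neither condition.

- Li, Dwivedi and Mackey [13] prove $O(n^{-1/2})$ for geometrically ergodic chains under a joint moment condition on the kernel and the ratio, of order $q>1$ in the ratio. For independent nodes and a bounded ratio they prove $o(n^{-1/2})$. Theorem 1 gives a polynomial improvement for every $q>\alpha$, and Theorem 3 identifies the exponent for Stein kernels.

- Hayakawa [8] considers $P=Q$ and bounded kernels, and obtains $n^{-(1-p)/(1+p)}$ for eigenvalues $O(j^{-1/p})$. Theorem 1 has a larger exponent there, but our subject is finite $q$, where the tail of the ratio shapes the rate.

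Table 1 summarizes the comparison.

| Work | Density ratio | Best guarantee | Matching lower bound |
|---|---|---|---|
| [14] | bounded | exponent at most $1$ | no |
| [13] | bounded | $o(n^{-1/2})$ | no |
| [13] | moment $q>1$ | $O(n^{-1/2})$ | no |
| [8] | $w=1$ | exponent at most $1$ | no |
| Theorem 1 | any moment $q>0$ | $(W/n)^{\gamma_*}$ | yes |
| Theorem 3 | any tempering $\tau>0$ | exponent $\min\{s/d,1/\tau\}$ or $1/\tau$ | in the exponent |

*Table 1: Guarantees for optimal simplex reweighting.*

Several ingredients of our proof have precedents. Truncation of importance weights appears in [11] and, for kernel regression, in [16, 17]. Liu and Guo [16] combine moments of the ratio with the supremum and the mean of the leverage function, which produces a correction of the form $(\alpha-p)/q$ in regression. We use the same combination in the last step of Theorem 1(a). The duality between $L^1$ sampling inequalities and positive weights goes back to [19], and the use of symmetrization, contraction and Gaussian multipliers for such inequalities to [22].

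The new step is Proposition 4. When $w$ is unbounded, different parts of the space are sampled at different resolutions, but they all draw on one positivity constraint. We handle all resolutions at once by a clipping procedure whose residual contracts by the Gaussian Poincaré inequality. This avoids logarithmic losses even at $q=1/\alpha$.

Our results concern independent nodes, fixed dimension and exact minimization. We do not determine the logarithmic factors in Theorem 3(b), and for the Gaussian base kernel we prove only the upper bound.

## 4 Proof of Main Theorems

We first bound the error of nonnegative weights by splitting it into a truncation error and a sampling error. We then prove the lower bound of Theorem 1, and finally treat Stein kernels. The constants $c,C$ may change from line to line.

### 4.1 Proof of Theorem 1(a)

Let $e_n^+=\inf_{\omega\ge0}e(\omega)$. Through inequality (6), we use neither Assumption 3 nor $1\in\mathcal H$, and constants depend only on $\alpha$ and $M$.

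Fix $D>0$ and put $w_D=w\mathbf 1_{\{w\le D\}}$. Let $P_n$ be the empirical measure and $g_+=\max\{g,0\}$. The compact convex set
$$
\Big\{\sum_i\omega_iK_{X_i}:0\le\omega_i\le2w_D(X_i)/n\Big\}
$$
has support function $g\mapsto2P_n(w_Dg_+)$. The dual formula for the distance to a convex set gives
$$
e_n^+\le\sup_{g\in\mathcal B}\big[Qg-2P_n(w_Dg_+)\big].
$$
Since $Qg=2Qg_+-\|g\|_1$, it follows that
$$
e_n^+\le\underbrace{\sup_{g\in\mathcal B}\Big[2Q(g_+\mathbf 1_{\{w>D\}})-\tfrac12\|g\|_1\Big]}_{J_1\text{: truncation error}}+\underbrace{\sup_{g\in\mathcal B}\Big[2(P-P_n)(w_Dg_+)-\tfrac12\|g\|_1\Big]}_{J_2\text{: sampling error}}.\tag{3}
$$

**Proposition 1.** Under Assumption 2, $J_1\le C\,Q(w>D)^{(1+\alpha)/(2\alpha)}$.

*Proof.* Let $t=Q(w>D)$. We may assume $t>0$. For $g\in\mathcal B$, (1) gives $\|g\|_\infty^2\le M\lambda^{-\alpha}(\|g\|_1\|g\|_\infty+\lambda)$, and hence
$$
\|g\|_\infty\le M\lambda^{-\alpha}\|g\|_1+M^{1/2}\lambda^{(1-\alpha)/2}.
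$$
Taking $\lambda^\alpha=4Mt$ yields $2t\|g\|_\infty\le\frac12\|g\|_1+Ct^{(1+\alpha)/(2\alpha)}$. ∎

The sampling error is controlled by a regularization parameter that depends on the location.

**Proposition 2.** Under Assumption 2, with $\lambda(x)=(w(x)/n)^{1/\alpha}$,
$$
\mathbb EJ_2\le C\Big(\int_{\{w\le D\}}\lambda(x)^{1+\alpha}\,\ell_{\lambda(x)}(x)\,dQ(x)\Big)^{1/2}.
$$

To prove it, set $\eta=1/12$, $c_\alpha=1-2^{-\alpha/2}$ and $A=384M/(\eta c_\alpha)^2$. For $j\ge0$ define
$$
\mathcal X_j=\{2^{-j-1}D<w\le2^{-j}D\},\qquad a_j=\frac{2^{-j}D}{n},\qquad\lambda_j=(Aa_j)^{1/\alpha},\qquad N_j=\int_{\mathcal X_j}\ell_{\lambda_j}\,dQ.
$$
On $\mathcal X_j$ we have $a_j\le2\lambda(x)^\alpha$ and $\lambda(x)\le\lambda_j\le(2A)^{1/\alpha}\lambda(x)$. Therefore
$$
\Gamma:=\sum_ja_j\lambda_jN_j\le C\int_{\{w\le D\}}\lambda(x)^{1+\alpha}\ell_{\lambda(x)}(x)\,dQ(x).\tag{4}
$$

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians, independent of the nodes. Put
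$$
Z=\frac1n\sum_i\xi_iw_D(X_i)K_{X_i},\qquad\Theta(z)=\sup_{g\in\mathcal B}\big[\langle z,g\rangle_{\mathcal H}-\eta\|g\|_1\big].
$$
The functional $\Theta$ is nonnegative and 1-Lipschitz on $\mathcal H$. Moreover, $\Theta(S^*\phi)=0$ whenever $\|\phi\|_\infty\le\eta$.

Grouping the nodes by the sets $\mathcal X_j$ gives $Z=\sum_j\Phi_j\xi^{(j)}$. Here $\xi^{(j)}=(\xi_i)_{i:X_i\in\mathcal X_j}$, and $\Phi_j$ is a linear map determined by the nodes. Only finitely many groups are nonempty. The next proposition represents most of $Z$ by functions in $L^2(Q)$ that depend on the Gaussians in a Lipschitz way.

**Proposition 3.** There are linear maps $\Psi_j$ into $\mathcal H$, determined by the nodes, such that
$$
\|S\Psi_j\|^2\le4a_j,\qquad\mathbb E\sum_j\lambda_j\|S\Psi_j\|_{\rm HS}^2\le\Gamma,\qquad\mathbb E\Big\|Z-\sum_jL\Psi_j\xi^{(j)}\Big\|_{\mathcal H}^2\le C\Gamma.
$$

*Proof.* Let
$$
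\widehat L_j=\frac1n\sum_{i:X_i\in\mathcal X_j}w(X_i)\,K_{X_i}\otimes K_{X_i}.
$$
Then $\Phi_j\Phi_j^*\preceq a_j\widehat L_j$ and $\mathbb E\widehat L_j\preceq L$. Let $R_j$ be the positive part of $\widehat L_j-4L_{\lambda_j}$.

We first bound the trace of $R_j$. By the min–max principle, the number of eigenvalues of $\widehat L_j-4L$ above $4t$ equals the number $n_j(t)$ of eigenvalues of $Y_t=L_t^{-1/2}\widehat L_jL_t^{-1/2}$ above $4$. This is the Birman–Schwinger principle, and it gives
$$
\operatorname{Tr}R_j=4\int_{\lambda_j}^\infty n_j(t)\,dt.
$$
For $t\ge\lambda_j$, the operator $Y_t$ is a sum of $n$ independent positive operators, each of norm at most $a_jMt^{-\alpha}\le(\lambda_j/t)^\alpha$ almost surely. Also $\mathbb EY_t\preceq I$ and $\operatorname{Tr}\mathbb EY_t=\int_{\mathcal X_j}\ell_t\,dQ\le N_j$. Lemma A.3 gives $\mathbb En_j(t)\le N_j\exp(-2(t/\lambda_j)^\alpha)$. Integrating over $t$, we obtain
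$$
\mathbb E\operatorname{Tr}R_j\le C\lambda_jN_j.
$$

Now put $G_j=4L_{\lambda_j}+R_j$ and $\Psi_j=4G_j^{-1}\Phi_j$. Since $G_j\succeq\widehat L_j$ and $G_j\succeq4L_{\lambda_j}$,
$$
\|G_j^{-1/2}\Phi_j\|^2\le a_j,\qquad\mathbb E\|G_j^{-1/2}\Phi_j\|_{\rm HS}^2\le\frac{a_j}4\,\mathbb E\operatorname{Tr}(L_{\lambda_j}^{-1}\widehat L_j)=\frac{a_jN_j}4.
$$
Together with $\|SG_j^{-1/2}\|\le1/2$, these bounds prove the first two claims.

For the third claim, write $\Phi_j-L\Psi_j=\lambda_j\Psi_j+R_jG_j^{-1}\Phi_j$. Because $G_j\succeq4\lambda_jI$ and $G_j\succeq R_j$,
$$
\|\lambda_j\Psi_j\|_{\rm HS}^2\le4\lambda_j\|G_j^{-1/2}\Phi_j\|_{\rm HS}^2,\qquad\|R_jG_j^{-1}\Phi_j\|_{\rm HS}^2\le a_j\operatorname{Tr}R_j.
$$
Hence $\mathbb E\|\Phi_j-L\Psi_j\|_{\rm HS}^2\le Ca_j\lambda_jN_j$. Given the nodes, the vectors $\xi^{(j)}$ are independent and centered, so summing over $j$ proves the claim. ∎

It remains to replace these $L^2$ functions by a single bounded function at a small cost in $\mathcal H$.

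**Proposition 4.** Fix the nodes, and let $\mathbb E_\xi$ denote expectation over the Gaussians. If $\|S\Psi_j\|^2\le4a_j$ for all $j$, then
$$
\mathbb E_\xi\,\Theta\Big(\sum_jL\Psi_j\xi^{(j)}\Big)\le2\Big(\sum_j\lambda_j\|S\Psi_j\|_{\rm HS}^2\Big)^{1/2}.
$$

*Proof.* We restrict $j$ to a finite range $0,\dots,j_{\max}$ containing all nonempty groups. Let $\eta_k=\eta c_\alpha2^{-k\alpha/2}$, so that $\sum_{k\ge0}\eta_k=\eta$.

*Step 1: construction.* Start from $u_j^0=S\Psi_j\xi^{(j)}$. For $k\ge0$, smooth and then clip:
$$
\begin{aligned}
z_j^k&=(L+2^k\lambda_jI)^{-1}S^*u_j^k, &\theta_j^k(x)&=\Big(\eta_k-\sum_{i<j}|z_i^k(x)|\Big)_+,\\
\phi_j^k&=\operatorname{sign}(z_j^k)\min\{|z_j^k|,\theta_j^k\},\qquad &u_j^{k+1}&=z_j^k-\phi_j^k.
\end{aligned}
$$
Induction on $j$ gives $\sum_{i\le j}|\phi_i^k|=\min\{\eta_k,\sum_{i\le j}|z_i^k|\}$. Thus $\sum_{j,k}|\phi_j^k|\le\eta$ everywhere. By construction,
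$$
S^*u_j^k=S^*\phi_j^k+S^*u_j^{k+1}+2^k\lambda_jz_j^k.\tag{5}
$$

*Step 2: dependence on the Gaussians.* We claim that $u_j^k$ depends only on $\xi^{(0)},\dots,\xi^{(j)}$, and that as a function of $\xi^{(j)}$ it is odd and $2\sqrt{a_j}$-Lipschitz into $L^2(Q)$.

This holds for $k=0$. Suppose it holds at stage $k$. The map $u_j^k\mapsto z_j^k$ is linear and, by Lemma A.1, a contraction in $L^2(Q)$. The threshold $\theta_j^k$ depends only on the $\xi^{(i)}$ with $i<j$. For a fixed threshold, the map $z_j^k(x)\mapsto u_j^{k+1}(x)$ is odd and 1-Lipschitz. This proves the claim at stage $k+1$.

Lemma A.1 also gives a pointwise statement. For $Q$-almost every $x$, the scalar function $\xi^{(j)}\mapsto u_j^{k+1}(x)$ is odd, and its squared Lipschitz constant is at most
$$
4a_jM(2^k\lambda_j)^{-\alpha}=\frac{4M}{A}\,2^{-k\alpha}=\frac{\eta_k^2}{96}.
$$

*Step 3: contraction.* This scalar function has mean zero because it is odd. Like every Lipschitz function, it has zero gradient almost everywhere on its zero set. It can be nonzero only if $\sum_{i\le j}|z_i^k(x)|>\eta_k$.

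Apply the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ in the variable $\xi^{(j)}$, and then Markov's inequality:
$$
\mathbb E_\xi\,u_j^{k+1}(x)^2\le\frac{\eta_k^2}{96}\,\mathbb P_\xi\Big(\sum_{i\le j}|z_i^k(x)|>\eta_k\Big)\le\frac1{96}\,\mathbb E_\xi\Big(\sum_{i\le j}|z_i^k(x)|\Big)^2.
$$
For $i\le j$ we have $\lambda_j\le2^{-(j-i)}\lambda_i$. Young's convolution inequality therefore gives, for all real numbers $z_i$,
$$
\sum_j\lambda_j\Big(\sum_{i\le j}|z_i|\Big)^2\le(1-2^{-1/2})^{-2}\sum_i\lambda_iz_i^2\le12\sum_i\lambda_iz_i^2.
$$
Set $V_k=\mathbb E_\xi\sum_j\lambda_j\|u_j^k\|_2^2$. Integrating in $x$ and using $\|z_i^k\|_2\le\|u_i^k\|_2$, we get $V_{k+1}\le V_k/8$.

*Step 4: summation.* For $i<j$, the vector $z_i^k$ does not depend on $\xi^{(j)}$, while $z_j^k$ is odd in it. Hence $\mathbb E_\xi\langle z_i^k,z_j^k\rangle_{\mathcal H}=0$. By Lemma A.1,
$$
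\mathbb E_\xi\Big\|\sum_j2^k\lambda_jz_j^k\Big\|_{\mathcal H}^2\le2^kV_k\le4^{-k}V_0.
$$
Sum (5) over all $j$ and over $k<N$. Since $\Theta$ is 1-Lipschitz and vanishes at $S^*\sum_{j,\,k<N}\phi_j^k$,
$$
\mathbb E_\xi\,\Theta\Big(S^*\sum_ju_j^0\Big)\le\sum_{k<N}2^{-k}V_0^{1/2}+\mathbb E_\xi\Big\|S^*\sum_ju_j^N\Big\|_{\mathcal H}.
$$
The last term tends to zero as $N\to\infty$, because $V_N\to0$ and $j$ has a finite range. Finally, $V_0=\sum_j\lambda_j\|S\Psi_j\|_{\rm HS}^2$. ∎

**Proof of Proposition 2.** Let $\varepsilon_i=\operatorname{sign}\xi_i$. Symmetrize with an independent copy of the sample, dividing the term $\frac12\|g\|_1$ equally between the two copies. This gives
$$
\mathbb EJ_2\le\mathbb E\sup_{g\in\mathcal B}\Big[\frac4n\sum_i\varepsilon_iw_D(X_i)g_+(X_i)-\frac12\|g\|_1\Big].
$$
By Lemma A.2, we may replace $g_+$ with $g$. Next, $\varepsilon_i=\mathbb E[\xi_i\mid\varepsilon_i]/\mathbb E|\xi_i|$ and $4/\mathbb E|\xi_i|\le6$. Jensen's inequality therefore yields $\mathbb EJ_2\le6\,\mathbb E\,\Theta(Z)$. Propositions 3 and 4 give $\mathbb E\,\Theta(Z)\le C\Gamma^{1/2}$, and (4) completes the proof. ∎

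**Proof of Theorem 1(a).** Write $\epsilon=W/n$.

Suppose first that $q\le1/\alpha$. Choose $D=nt$ with $t=\epsilon^{q/(1+q)}$. Markov's inequality gives $Q(w>D)\le(\epsilon/t)^q=t$. By Assumption 2, the integral in Proposition 2 is at most
$$
M\int_{\{w\le D\}}(w/n)^{1/\alpha}\,dQ\le Mt^{1/\alpha-q}\epsilon^q=Mt^{(1+\alpha)/\alpha}.
$$
By (3) and Propositions 1 and 2, for every $n\ge1$ and $0<q\le1/\alpha$,
$$
\mathbb E\,e_n^+\le C(\alpha,M)\,(W/n)^{\frac q{1+q}\cdot\frac{1+\alpha}{2\alpha}}.\tag{6}
$$

Suppose next that $q>1/\alpha$. Let $D\to\infty$, so that the truncation error vanishes, and set
$$
t=\epsilon^{\alpha/(\alpha+(\alpha-p)/q)}\le1.\tag{7}
$$
Since $\lambda\ell_\lambda$ is nondecreasing, the set $\{w\le nt\}$ contributes at most
$$
t^{1+1/\alpha}\mathcal N(t^{1/\alpha})\le C_{\mathcal N}\,t^{(1+\alpha-p)/\alpha}
$$
to the integral in Proposition 2. Its complement is $Q$-null if $q=\infty$. Otherwise it contributes at most
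$$
M\int_{\{w>nt\}}(w/n)^{1/\alpha}\,dQ\le Mt^{1/\alpha}(\epsilon/t)^q=Mt^{(1+\alpha-p)/\alpha}.
$$
So $\mathbb E\,e_n^+\le C\epsilon^{\gamma_*}$ in both cases.

It remains to normalize. Write any $\omega\ge0$ as $\sigma\bar\omega$, with $\sigma\ge0$ and $\bar\omega\in\Delta_n$. Testing against the constant function gives $|1-\sigma|\le\|1\|_{\mathcal H}\,e(\omega)$. Hence
$$
e(\bar\omega)\le e(\omega)+\kappa|1-\sigma|\le(1+\kappa\|1\|_{\mathcal H})\,e(\omega).\qquad∎
$$

### 4.2 Proof of Theorem 1(b)

We first construct a pair $(K,Q)$ with the following property.

**(C)** For every $\mu=2^{-k}$ with $k\ge k_*$, there are between $\frac12\mu^{-p/\alpha}$ and $\mu^{-p/\alpha}$ disjoint cells, each of $Q$-mass $\mu$, with total mass at most $1/2$. For any $N$ of these cells, some $f\in\mathcal H$ vanishes outside their union and satisfies $Qf\ge cN\mu$ and $\|f\|_{\mathcal H}^2\le CN\mu^{1-1/\alpha}$.

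*The case $p=\alpha<1$.* Take the Sobolev space of order $1/(2\alpha)$ on the circle $\mathbb R/\mathbb Z$, with uniform $Q$. In the Fourier basis, $\ell_\lambda(x)=\mathcal N(\lambda)\le C\lambda^{-\alpha}$. The cells are the dyadic intervals in $[0,1/2)$. Sums of bump functions give (C) by Lemma A.4(iii).

*The case $p<\alpha$.* For each $k\ge k_*$, take $\lfloor2^{kp/\alpha}\rfloor$ atoms of mass $2^{-k}$. Choose $k_*$ so that their total mass is at most $1/2$, and put the remaining mass on one more point $o$. Define
$$
\|f\|_{\mathcal H}^2=f(o)^2+\sum_{x\ne o}Q(\{x\})^{1-1/\alpha}\,\big(f(x)-f(o)\big)^2.
$$
The kernel is $K(x,y)=1+Q(\{x\})^{1/\alpha-1}\mathbf 1_{\{x=y\ne o\}}\le2$. With $f_0=f-f(o)$, we have
$$
|f(o)|\le\min\{\sqrt2\|f\|_2,\|f\|_{\mathcal H}\},\qquad
|f_0(x)|\le\min\big\{3\,Q(\{x\})^{-1/2}\|f\|_2,\ Q(\{x\})^{\frac{1-\alpha}{2\alpha}}\|f\|_{\mathcal H}\big\}.
$$
Geometric means with exponents $1-\alpha$ and $\alpha$ give (2).

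Up to a rank-one perturbation, the integral operator has eigenvalue $2^{-k/\alpha}$ with multiplicity $\lfloor2^{kp/\alpha}\rfloor$. Its eigenvalues are thus $O(j^{-1/p})$, and Assumption 3 holds. Indicators of sets of atoms of mass $\mu$ give (C).

*The proposal.* Select $N$ cells of mass $\mu$. On their union set $P=Q/\max\{1,n\mu\}$. On the complement, let $P$ be the multiple of $Q$ that makes the total mass one. Then $w\le1$ on the complement, and each selected cell has $P$-mass at most $1/n$.

For finite $q$ we have $\|w\|_q^q\le1+N\mu(n\mu)^q$. Write $\epsilon=W/n$. Since $W\ge2$, Assumption 1 holds provided that
$$
N\mu^{1+q}\le(1-2^{-q})\,\epsilon^q.\tag{8}
$$
For $q=\infty$, it holds provided that $\mu\le\epsilon$.

Let $N'$ be the number of selected cells that contain no node. Then $\mathbb EN'\ge N(1-1/n)^n\ge N/4$, so $\mathbb E\sqrt{N'}\ge\mathbb EN'/\sqrt N\ge\sqrt N/4$. The function that (C) assigns to these cells vanishes at all nodes. Therefore
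$$
\mathbb E\inf_{\omega\in\mathbb R^n}e(\omega)\ge c\,\big(N\mu^{1+1/\alpha}\big)^{1/2}.\tag{9}
$$

If $q\le1/\alpha$, take $N=1$, and let $\mu$ be the largest power of two not exceeding $c_0\epsilon^{q/(1+q)}$. If $q>1/\alpha$, let $\mu$ be the largest power of two not exceeding $c_0t$, with $t$ from (7), and select all available cells. In the second case, $t^{1+q-p/\alpha}=\epsilon^q$ for finite $q$, and $t=\epsilon$ for $q=\infty$.

For sufficiently small $c_0$, both choices satisfy $\mu\le2^{-k_*}$ and (8), or its analogue for $q=\infty$. In both cases the right side of (9) is at least $c\,\epsilon^{\gamma_*}$. ∎

### 4.3 Proof of Theorem 2

By Assumption 5 and Sobolev embedding, every $v\in\mathcal H_0^d$ is bounded and has bounded continuous first derivatives. Integration by parts gives $\int(\mathcal Av)\,\pi\,dx=0$.

Let $\mathcal G$ be the RKHS of $1+k_\pi$. Its unit ball consists of the functions $g=a+\mathcal Av$ with $a^2+\|v\|^2_{\mathcal H_0^d}\le1$. For $\nu=\sum_i\omega_i\delta_{X_i}$ with $\omega\ge0$, it follows that
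$$
E(\nu)^2:=\sup_{\|g\|_{\mathcal G}\le1}\Big|\int g\pi\,dx-\nu g\Big|^2=\Big(1-\sum_i\omega_i\Big)^2+\mathrm{KSD}(\nu)^2.
$$
If $E(\nu)\le1/2$, then $\sum_i\omega_i\ge1/2$, and normalizing gives $\mathrm{KSD}_n\le2E(\nu)$. In all cases,
$$
\min\{\mathrm{KSD}_n,1\}\le2\inf_{\omega\ge0}E(\nu).\tag{10}
$$

The next proposition converts the right side into the problem of Section 4.1. Put $\alpha=d/(2s)$ and $b=2\alpha/(1+\alpha)$. Then $b<1$ and $1/b=1/2+s/d$.

**Proposition 5.** There is $m\ge0$ with the following property. Let $Q$ be the probability measure with density $\varpi=Z_0^{-1}(\langle x\rangle^m\pi)^b$, where $Z_0$ is the normalizing constant, and let $h=\varpi/\pi$. Then the space $\mathcal H=\{g/h:g\in\mathcal G\}$, with norm $\|g/h\|_{\mathcal H}=\|g\|_{\mathcal G}$, has a bounded kernel and satisfies Assumption 2.

*Proof.* Choose $m_0\ge0$ with $|\nabla U(x)|\le C\langle x\rangle^{m_0}$, and let $B_x$ be the ball with center $x$ and radius $\langle x\rangle^{-m_0}$. On $B_x$, both $\pi$ and $\langle\cdot\rangle$ are within constant factors of their values at $x$.

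Let $\chi_x$ be a fixed smooth cutoff rescaled to $B_x$, with $0\le\chi_x\le1$ and $\chi_x(x)=1$. The derivatives of $\chi_x$ and $\chi_x\nabla U$ up to order $\lceil s\rceil$ are bounded by a polynomial in $|x|$. By Assumption 5 and Lemma A.4(ii), there is $m$ such that
$$
\|\chi_xg\|_{H^s(\mathbb R^d)}\le C\langle x\rangle^m\|g\|_{\mathcal G}\qquad(g\in\mathcal G).
$$
In particular, $|g(x)|\le C\langle x\rangle^m\|g\|_{\mathcal G}$. The function $h=Z_0^{-1}\langle x\rangle^{mb}\pi^{b-1}$ is positive and grows faster than every polynomial, so $\mathcal H$ has a bounded kernel.

Applying Lemma A.4(i) to $\chi_xg$ gives
$$
|g(x)|\le C\langle x\rangle^{\alpha m}\Big(\int_{B_x}g^2\Big)^{(1-\alpha)/2}\|g\|_{\mathcal G}^\alpha.
$$
For $f=g/h$ we have $\|f\|_2^2=\int g^2\pi/h\ge c\,(\pi/h)(x)\int_{B_x}g^2$. Hence
$$
|f(x)|\le C\,\langle x\rangle^{\alpha m}\,h(x)^{-(1+\alpha)/2}\,\pi(x)^{-(1-\alpha)/2}\,\|f\|_2^{1-\alpha}\|f\|_{\mathcal H}^\alpha.
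$$
Since $b(1+\alpha)/2=\alpha$ and $(1-b)(1+\alpha)=1-\alpha$, the factors depending on $x$ cancel. This proves (2). ∎

**Proof of Theorem 2.** Take $(\mathcal H,Q)$ from Proposition 5. For $f=g/h$, we have $Qf=\int g\pi\,dx$ and $\sum_i\omega_ig(X_i)=\sum_i\omega_ih(X_i)f(X_i)$. Since $h>0$, the infimum in (10) equals $e_n^+$ for this pair. The density ratio is $w=\varpi/\rho$.

Define $q$ by $q/(1+q)=b\gamma$. The condition $\gamma\le s/d$ gives $q\le1/\alpha$. Also $r=b(1+q)$ and $q=r\gamma$, so
$$
\|w\|_q^q=\int\varpi^{1+q}\rho^{-q}\,dx=Z_0^{-(1+q)}\int\big(\langle x\rangle^m\pi\rho^{-\gamma}\big)^r\,dx.
$$
We may assume this integral is finite. The exponent in (6) equals $\gamma$. Taking $W=\|w\|_q$ there, we obtain
$$
\mathcal R_n\le C\,n^{-\gamma}\big(\|w\|_q^q\big)^{1/r}=C\,Z_0^{-1/b}\,n^{-\gamma}\Big(\int\big(\langle x\rangle^m\pi\rho^{-\gamma}\big)^r\,dx\Big)^{1/r}.\qquad∎
$$

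### 4.4 Proof of Theorem 3

The lower bounds come from two deterministic obstructions. The first concerns the tail of the target, which the nodes do not reach.

**Proposition 6.** Let Assumption 4 hold, and let $\nu$ be a probability measure supported in $\{U\le\Lambda\}$.

(i) For a Matérn base kernel, $\mathrm{KSD}(\nu)\ge\Lambda^{-C}e^{-\Lambda}$ for all large $\Lambda$.

(ii) Suppose that $k_0$ is an IMQ kernel, $\beta=2$ and $\nabla U$ is Lipschitz. For every $\epsilon\in(0,1)$ and all $\Lambda\ge\Lambda_0(\epsilon)$, we have $\mathrm{KSD}(\nu)\ge c_\epsilon e^{-(1+C\epsilon)\Lambda}$, where $C$ does not depend on $\epsilon$.

*Proof.* For smooth functions $T$ and $\zeta$, the field $v(x)=x\,e^{T(x)}\zeta(T(x))$ satisfies
$$
\mathcal Av=e^T\Big[\big(d+x\cdot\nabla(T-U)\big)\zeta(T)+\zeta'(T)\,x\cdot\nabla T\Big].\tag{11}
$$
In each case we arrange that $\mathcal Av\ge c>0$ on $\{U\le\Lambda\}$. Then $\mathrm{KSD}(\nu)\ge c/\|v\|_{\mathcal H_0^d}$.

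(i) Take $T=U$. Let $\zeta$ be a translate of a fixed smooth function, equal to one on $(-\infty,\Lambda]$ and zero on $[\Lambda+1,\infty)$. Then $\mathcal Av=de^U\ge c$ on $\{U\le\Lambda\}$. The field $v$ is supported in a ball of radius $C\Lambda^{1/\beta}$, and its derivatives up to order $\lceil s\rceil+1$ are at most $\Lambda^Ce^\Lambda$. Hence $\|v\|_{H^{s+1}}\le\Lambda^Ce^\Lambda$.

(ii) Now $v$ must be analytic. Let $L_0$ be the Lipschitz constant of $\nabla U$, let $\varphi$ be the density of $N(0,\epsilon L_0^{-2}I)$, and put
$$
T=U*\varphi+\epsilon|x|^2.
$$
Since $|\nabla(U*\varphi)-\nabla U|\le\sqrt{\epsilon d}$,
$$
x\cdot\nabla(T-U)\ge2\epsilon|x|^2-\sqrt{\epsilon d}\,|x|\ge-d/8.
$$
We also have $\min U+\epsilon|x|^2\le T\le U+C\epsilon\langle x\rangle^2$. On $\{U\le\Lambda\}$ we have $|x|^2\le C\Lambda$, so $T\le(1+C_1\epsilon)\Lambda$ and $|x\cdot\nabla T|\le C\Lambda$ there.

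Let $F$ be the standard normal tail function, which is entire. Set
$$
\sigma^2=\epsilon\Lambda,\qquad\Lambda'=(1+C_1\epsilon)\Lambda+\sigma^2,\qquad\zeta(z)=F\big((z-\Lambda')/\sigma\big).
$$
On $\{U\le\Lambda\}$ we have $\zeta(T)\ge1/2$ and $|\zeta'(T)|\le\sigma^{-1}e^{-\sigma^2/2}$. For large $\Lambda$, (11) gives $\mathcal Av\ge de^T/4\ge c$ on this set.

To bound the norm of $v$, note that $T$ extends to an entire function on $\mathbb C^d$. Its Hessian $(\nabla^2U)*\varphi+2\epsilon I$ is bounded by a constant $C_\epsilon$ on $\{x+iy:|y|\le\sqrt d\}$. On this tube, Taylor's formula gives
$$
\operatorname{Re}T(x+iy)\ge\epsilon|x|^2-C_\epsilon,\qquad|\operatorname{Im}T(x+iy)|\le C_\epsilon\langle x\rangle.
$$
Integrating the normal density along a horizontal line and applying the Chernoff bound, we get
$$
|F(t+it')|\le e^{t'^2/2}F(t)\le\exp\big(t'^2/2-\theta t+\theta^2/2\big)\qquad(t,t'\in\mathbb R,\ \theta\ge0).
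$$
With $\theta=(1+\epsilon)\sigma$, these bounds yield
$$
|v(x+iy)|\le C_\epsilon\langle x\rangle\exp\Big((1+\epsilon)\Lambda'+2\sigma^2-\epsilon^2|x|^2+C_\epsilon\langle x\rangle^2/\Lambda\Big).
$$
For large $\Lambda$, the field therefore has Gaussian decay on the tube, and $\|v(\cdot+iy)\|_{L^2(dx)}\le C_\epsilon e^{(1+C\epsilon)\Lambda}$.

Writing the IMQ kernel as a mixture of Gaussians shows that its spectral density at frequency $\xi$ is a constant multiple of
$$
\int_0^\infty t^{\vartheta-1-d/2}\,e^{-t-|\xi|^2/(4t)}\,dt.
$$
Restricting to $t\in[1+|\xi|,2+|\xi|]$ bounds this below by $ce^{-2|\xi|}$. The Fourier formula for the RKHS norm, a contour shift and Plancherel's theorem now give
$$
\|v\|_{\mathcal H_0^d}^2\le C\int|\widehat v(\xi)|^2e^{2|\xi|}\,d\xi\le C\sum_{j=1}^d\sum_{\pm}\big\|v(\cdot\pm i\sqrt d\,\mathbf e_j)\big\|_{L^2(dx)}^2\le C_\epsilon e^{2(1+C\epsilon)\Lambda},
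$$
where the $\mathbf e_j$ are the coordinate vectors. ∎

The second obstruction concerns gaps between nodes in the bulk.

**Proposition 7.** Let Assumption 4 hold, let $k_0$ be the Matérn kernel of order $s+1$, and fix $C_2>0$. For large $n$, every probability measure $\nu$ on at most $n$ points in the centered ball of radius $R=(\log n)^{C_2}$ satisfies $\mathrm{KSD}(\nu)\ge c\,n^{-s/d}$.

*Proof.* By Assumption 4, there are a ball $B_0$ and a constant $C_0$ such that $x\cdot\nabla U-d\ge1-C_0\mathbf 1_{B_0}$. Test with $v(x)=x\chi(x/R)$, where $\chi$ is a smooth cutoff equal to one near the closed unit ball. This gives
$$
1-C_0\,\nu(B_0)\le-\nu(\mathcal Av)\le CR^C\,\mathrm{KSD}(\nu).
$$
If the right side is at least $1/2$, the claim follows for large $n$. We may therefore assume $\nu(B_0)\ge1/(2C_0)$.

Fix a larger concentric ball $B_1$ and a function $\psi\in C_c^\infty(B_1)$ with $\psi\ge0$, $\psi\ge c$ on $B_0$, and $\int\psi\pi\,dx=1$. Divide a fixed cube in $B_0$ into $\lceil(2n)^{1/d}\rceil^d$ equal subcubes. At least half of them contain no node in their interior.

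Let $f$ be the sum of rescaled copies of a fixed nonnegative bump, one in each such subcube. Then $\nu f=0$ and $\bar f:=\int f\pi\,dx\ge c$. By Lemma A.4(iii), $\|f\|_{H^s}\le Cn^{s/d}$.

The function $\pi\,(f-\bar f\psi)$ has integral zero. By Lemma A.4(iv), it equals $\nabla\cdot y$ for some $y\in C_c^\infty(B_1)^d$ with $\|y\|_{H^{s+1}}\le Cn^{s/d}$. The field $v=y/\pi$ obeys the same norm bound and satisfies $\mathcal Av=f-\bar f\psi$. Since $|\nu(\mathcal Av)|=\bar f\,\nu\psi\ge c$, the claim follows. ∎

**Proof of Theorem 3.** For a $\tau$-tempered proposal and $0<\gamma\le s/d$,
$$
\langle x\rangle^m\pi\rho^{-\gamma}\le C\langle x\rangle^C\pi^{1-\tau\gamma}.
$$
If $\tau<d/s$, apply Theorem 2 with $\gamma=s/d$. The integral is finite, which gives the upper bound in (a).

If $\tau\ge d/s$, take $\gamma=(1-1/\log n)/\tau$. Then $n^{-\gamma}=e^{1/\tau}n^{-1/\tau}$ and $\pi^{1-\tau\gamma}\le C\exp(-c|x|^\beta/\log n)$. Since $r\in[b,2]$, the integral factor in Theorem 2 is at most $(\log n)^C$. This gives the upper bound in (b). For a smooth base kernel we may choose any $s>\max\{d/2,d/\tau\}$, which gives the upper bound in (c).

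For the lower bounds, observe that for large $\Lambda$,
$$
\mathbb P\big(U(X_1)>\Lambda\big)\le Ce^{1-\tau\Lambda}\int\langle x\rangle^le^{-U(x)/\Lambda}\,dx\le\Lambda^{C_3}e^{-\tau\Lambda}.
$$
Take $\Lambda=\tau^{-1}\big(\log n+(C_3+1)\log\log n\big)$. By a union bound, all nodes lie in $\{U\le\Lambda\}$ with probability $1-O(1/\log n)$. This set is contained in a centered ball of radius $C(\log n)^{1/\beta}$.

On this event, Proposition 7 gives the lower bound in (a), and Proposition 6(i) gives the one in (b). Proposition 6(ii) gives the one in (c), since $\epsilon$ is arbitrary. ∎

## Appendix

The first lemma describes the smoothing step in Proposition 4.

**Lemma A.1.** For $u\in L^2(Q)$ and $z=L_\lambda^{-1}S^*u$,
$$
\|z\|_2^2+\lambda\|z\|_{\mathcal H}^2\le\|u\|_2^2,\qquad z(x)^2\le\ell_\lambda(x)\,\|u\|_2^2.
$$

*Proof.* We have $\|z\|_2^2+\lambda\|z\|_{\mathcal H}^2=\langle u,Sz\rangle\le\|u\|_2\|z\|_2$. This implies $\|z\|_2\le\|u\|_2$, and then the first inequality. The second follows from (1). ∎

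We need the contraction principle in a form that allows an additive term.

**Lemma A.2** (cf. [18]). Let $F,f_1,\dots,f_n$ be bounded real functions on a set, let $\varphi$ be 1-Lipschitz, and let the $\varepsilon_i$ be independent uniform signs. Then
$$
\mathbb E\sup_g\Big[F(g)+\sum_i\varepsilon_i\varphi(f_i(g))\Big]\le\mathbb E\sup_g\Big[F(g)+\sum_i\varepsilon_if_i(g)\Big].
$$

*Proof.* By conditioning and absorbing the other terms into $F$, it suffices to treat $n=1$. The left side is then at most
$$
\tfrac12\sup_{g,g'}\big[F(g)+F(g')+|f_1(g)-f_1(g')|\big].
$$
By symmetry in $g$ and $g'$, the absolute value can be dropped, which gives the right side. ∎

The next lemma counts large eigenvalues of a sum of independent operators.

**Lemma A.3.** Let $Y$ be a finite sum of independent positive finite-rank operators on a separable Hilbert space, each of norm at most $a$. Suppose that $\mathbb EY\preceq I$. Then the expected number of eigenvalues of $Y$ above $4$ is at most $e^{-2/a}\operatorname{Tr}\mathbb EY$.

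*Proof.* In finite dimension, the matrix Chernoff moment bound [23, Lemmas 3.4 and 5.8] states that
$$
\mathbb E\operatorname{Tr}e^{Y/a}\le\operatorname{Tr}e^{(e-1)\mathbb EY/a}.
$$
By convexity, $e^{(e-1)t/a}-1\le t\,(e^{2/a}-1)$ for $t\in[0,1]$. Hence
$$
\mathbb E\operatorname{Tr}(e^{Y/a}-I)\le(e^{2/a}-1)\operatorname{Tr}\mathbb EY.
$$
Each eigenvalue above $4$ contributes at least $e^{4/a}-1$ to the trace on the left, and the other contributions are nonnegative. The claim follows from $(e^{2/a}-1)/(e^{4/a}-1)\le e^{-2/a}$.

In infinite dimension, apply this bound to the compressions of $Y$ to an increasing sequence of finite-dimensional subspaces with dense union. By the min–max principle, their eigenvalue counts increase to that of $Y$. Monotone convergence finishes the proof. ∎

Finally, we record the facts about Sobolev spaces used above.

**Lemma A.4.** Let $s>d/2$.

(i) For $f\in H^s(\mathbb R^d)$, we have $\sup|f|\le C\|f\|_{L^2(dx)}^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)}$.

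(ii) If $\chi$ has bounded derivatives up to order $\lceil s\rceil$, then $\|\chi f\|_{H^s}\le C\|\chi\|_{C^{\lceil s\rceil}}\|f\|_{H^s}$.

(iii) Fix $\psi\in C_c^\infty((0,1)^d)$ and let $0<\delta\le1$. On $\mathbb R^d$ or the torus, a sum $f$ of $N$ disjointly supported translates of $\psi(\cdot/\delta)$ satisfies $\|f\|_{H^s}^2\le CN\delta^{d-2s}$.

(iv) Let $B$ be an open ball, and let $f\in C_c^\infty(B)$ have integral zero. There is $y\in C_c^\infty(B)^d$ with $\nabla\cdot y=f$ and $\|y\|_{H^{s+1}}\le C(B,s)\|f\|_{H^s}$.

*Proof.* For (i), split the Fourier integral at radius $R$. The Cauchy–Schwarz inequality gives
$$
\sup|f|\le CR^{d/2}\|f\|_{L^2(dx)}+CR^{d/2-s}\|f\|_{H^s},
$$
and we optimize over $R$. Statements (ii) and (iii) hold at orders $0$ and $\lceil s\rceil$ by direct differentiation, and follow at order $s$ by interpolation. Statement (iv) is the mapping property of the Bogovskiĭ operator [5]. ∎
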